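# A derivative-free determination of the minima of the generalised Oja cost function

Claude

*Autonomous unpublished manuscript*

***Abstract*—Webers and Manton determined the local minima of a penalised trace function for minor subspace analysis by classifying its critical points and diagonalising the Hessian at each of them. This paper obtains the same theorem, for a positive penalty parameter and a symmetric matrix with distinct eigenvalues, from one identity and one deformation. After a QR factorisation, the cost is a sum of squares plus a constant. This shows which points are global minima, and turning a single column or changing its length lowers the cost near any other point. No critical points, Hessians or existence arguments are needed. When the penalty parameter is not an eigenvalue, a short proof is also given that the gradient flow converges from every initial condition, and generically to a minimum.**

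***Keywords*—Eigenvalues and eigenvectors, Gradient flows, Minor subspace, Oja flow, QR factorisation**

## I. INTRODUCTION

The minor subspace of dimension $p$ of a symmetric matrix $C\in\mathbb R^{n\times n}$ is spanned by the eigenvectors belonging to its $p$ smallest eigenvalues. One way to compute it is to descend a cost function on $\mathbb R^{n\times p}$, and it is then important to know all the local minima of that function.

Building on the minor component flow of [2], Webers and Manton [1] studied the cost function

$$f(X)=\frac12\operatorname{tr}\{X^TCX\}+\frac\mu4\|I-X^TX\|_F^2 \tag{1}$$

and its negative gradient flow

$$\dot X=-CX+\mu X(I-X^TX). \tag{2}$$

Their main result is the analysis of (1), which culminates in the description of its local minima [1, Proposition 2]. They also showed that (2) generalises Oja's subspace flow [3], and they conjectured that (2) generically converges to a basis of the minor subspace.

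The minima have since been found in other settings. The function (1) is the trace-penalty function of [4]. Up to an additive constant it equals $\frac\mu4\|XX^T-(I-C/\mu)\|_F^2$, the cost of symmetric low-rank approximation. See [5, Theorem 2.1] and the references there, and [6, Section 4.1] for the case $p=1$. The shortest argument known to the present author has three stages:

1. Solve the first order equation to list the critical points.
2. Test the Hessian on a rank one direction to exclude the critical points that omit a wanted eigenvector.
3. Show that the remaining points are minima, by compactness or by the Eckart–Young theorem.

The contribution of this paper is a proof with none of these stages. The cost is expanded at a triangular representative of $X$, and both directions of the theorem are read off from the expansion. Apart from the existence of an eigenbasis, only the QR factorisation is used. Lemma 1 and Theorem 1 contain the whole argument.

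Two ingredients have precedents. Adapting a basis to the chain of eigenspaces is a classical device for extremal eigenvalue problems. Turning one basis vector at a time towards an eigenvector is the idea behind the monotone paths that Venturi, Bandeira and Bruna [7] construct on the Grassmannian, and that construction is the closest to the one used here. Hessians are also avoided in [8], which studies deep linear networks using paths that start at critical points. The point of the present proof is that the triangular form also controls the quartic penalty. The columns therefore need not be orthonormal, linearly independent or critical.

Sections IV and V are independent of the claim to a simpler proof. They derive the critical points, the conjectured convergence and the relation to the Oja flow, so that the whole analysis is available in one place.

## II. COST FUNCTION

### A. Assumptions and notation

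Let $1\le p\le n$. The assumptions of [1] are as follows.

**A1.** $\mu>0$.

**A2.** $C$ is symmetric, with eigenvalues $\lambda_1<\dots<\lambda_n$.

**A3.** No $\lambda_i$ equals $\mu$.

Assumptions A1 and A2 are in force unless stated otherwise. Assumption A3 is needed only for Theorem 2. Let $U=[u_1\ \cdots\ u_n]$ be orthogonal with $Cu_i=\lambda_iu_i$, and put

$$\gamma_i=\sqrt{\max\{0,\,1-\lambda_i/\mu\}},\qquad X_*=[\gamma_1u_1\ \cdots\ \gamma_pu_p].$$

For $s\ge0$ define

$$\phi_j(s)=\frac12\lambda_js^2+\frac\mu4(1-s^2)^2=\frac\mu4\Big(s^2-1+\frac{\lambda_j}{\mu}\Big)^2+\text{const}.$$

The second expression shows that $\phi_j$ is strictly decreasing on $[0,\gamma_j]$ and strictly increasing on $[\gamma_j,\infty)$.

### B. Triangular form

Call $L\in\mathbb R^{n\times p}$ *triangular* if $l_{ij}=0$ for $i<j$ and $l_{jj}\ge0$ for all $j$. Its columns are denoted by $l_1,\dots,l_p$.

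*Lemma 1:* Every $X\in\mathbb R^{n\times p}$ can be written as $X=ULV^T$ with $L$ triangular and $V\in\mathbb R^{p\times p}$ orthogonal. For every such product,

$$f(X)=\sum_{j}\phi_j(\|l_j\|)+\frac12\sum_{i>j}(\lambda_i-\lambda_j)\,l_{ij}^2+\frac\mu2\sum_{j<k}(l_j^Tl_k)^2. \tag{3}$$

*Proof:* Take a QR factorisation $X^TU=VL^T$. Then (3) follows from

$$\operatorname{tr}\{X^TCX\}=\sum_{i\ge j}\lambda_il_{ij}^2=\sum_j\lambda_j\|l_j\|^2+\sum_{i>j}(\lambda_i-\lambda_j)l_{ij}^2,$$

$$\|I-X^TX\|_F^2=\|I-L^TL\|_F^2=\sum_j(1-\|l_j\|^2)^2+2\sum_{j<k}(l_j^Tl_k)^2.\qquad\square$$

## III. LOCAL MINIMA

The next theorem is [1, Proposition 2], without assumption A3. The column signs that appear in [1] are absorbed into $V$.

*Theorem 1 (Local minima):* Under A1 and A2, the following are equivalent.

1. $X$ is a local minimum of $f$.
2. $X$ is a global minimum of $f$.
3. $X=X_*V^T$ for some orthogonal matrix $V$.

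In particular, if $\lambda_p<\mu$, the columns of every local minimum span the minor subspace.

*Proof:* The last two sums in (3) are nonnegative, so $f\ge\sum_j\phi_j(\gamma_j)$ everywhere. Equality holds at $X_*V^T$. Thus 3) implies 2), which implies 1).

Now let $X=ULV^T$ be a local minimum, and keep $V$ fixed. Suppose $L$ is not diagonal, and let $l_j$ be its first column with a nonzero entry below the diagonal. Multiply the entries of $l_j$ below the diagonal by $\theta\in(0,1)$, and increase $l_{jj}$ so that $\|l_j\|$ is preserved. The new matrix is triangular and tends to $L$ as $\theta\to1$. The three sums in (3) respond as follows.

- The first is unchanged.
- The second strictly decreases, by A2.
- The third does not increase. The earlier columns are zero from row $j$ downwards, so they stay orthogonal to $l_j$. The later columns are zero in row $j$, so their inner products with $l_j$ are multiplied by $\theta$.

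This contradicts local minimality, so $L$ is diagonal. On diagonal matrices with nonnegative entries, (3) reduces to $\sum_j\phi_j(l_{jj})$. The only local minimum of $\phi_j$ on $[0,\infty)$ is $\gamma_j$. Hence $l_{jj}=\gamma_j$ for all $j$, which is 3). $\square$

*Remark 1 (Descent paths):* The deformation is available at any $X$. Let $\theta$ run from $1$ to $0$ in each column in turn, and then move each $l_{jj}$ to $\gamma_j$. This joins $X$ to a global minimum by a continuous path along which $f$ never increases.

*Remark 2 (Repeated eigenvalues):* If only $\lambda_1\le\dots\le\lambda_n$ is assumed, Theorem 1 remains true with 3) required for some ordered orthonormal eigenbasis $U$. It suffices to choose $U$ and $V$ so that $L$ is triangular and $l_{ij}=0$ whenever $i\ne j$ and $\lambda_i=\lambda_j$. Every nonzero entry below the diagonal then has positive weight in (3), and the proof is unchanged.

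To make this choice, start with $V=I$ and treat the eigenspaces in increasing order. Suppose the current one occupies rows $a+1,\dots,b$, with $a<p$. Take the block of $U^TXV$ in these rows and in columns $a+1,\dots,p$. Diagonalise it by a singular value decomposition and absorb the orthogonal factors into $U$ and $V$. Rows $1,\dots,a$ already vanish in these columns and are not affected.

## IV. MINOR SUBSPACE FLOW

### A. Critical points

Theorem 1 did not use the critical points, but they are needed to describe the limits of (2). The following is [1, Proposition 1], with essentially the original argument.

*Proposition 1 (Critical points):* A matrix $X$ is a critical point of $f$ if and only if $X=QV^T$, where $V$ is orthogonal and the nonzero columns of $Q$ are $\pm\gamma_iu_i$ for distinct indices $i$ with $\lambda_i<\mu$.

*Proof:* The equation $CX=\mu X(I-X^TX)$ is invariant under $X\mapsto XV$. Choosing $V$ to diagonalise $X^TX$ makes the columns $q_r$ of $Q=XV$ orthogonal. For any matrix with orthogonal columns, the equation reads $Cq_r=\mu(1-\|q_r\|^2)q_r$ for all $r$. This says that each $q_r$ is zero or equals $\pm\gamma_iu_i$ for some $\lambda_i<\mu$. Orthogonality of the columns means that no index is repeated. $\square$

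### B. Convergence

Let $m$ be the number of indices $i\le p$ with $\lambda_i<\mu$, and put $U_m=[u_1\ \cdots\ u_m]$.

*Theorem 2 (Convergence):* Assume A1–A3. For every initial condition $X_0$, the flow (2) has a unique solution for all $t\ge0$, and this solution converges exponentially to a critical point $X_\infty$. The limit is a minimum of $f$ if and only if $U_m^TX_0$ has rank $m$.

The rank condition fails only on a proper algebraic subset of $\mathbb R^{n\times p}$. The case $m=p$, together with Theorem 1, is therefore Conjecture 1 of [1].

No priority is claimed for the convergence itself. The Riccati approach behind (4) below goes back to the analysis of the Oja flow in [9]. Convergence of $XX^T$ for indefinite matrices is studied in [10] and [11]. The rank condition appears in [12] for the case where at most $p$ eigenvalues lie below $\mu$. Convergence of $X$ to a single point can also be deduced from Łojasiewicz's gradient inequality. The proof below uses none of these results.

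*Proof: Step 1 (Existence).* Each $\phi_j$ is bounded below and tends to infinity, and $\|X\|_F^2=\sum_j\|l_j\|^2$. By (3), $f$ is bounded below and has bounded sublevel sets. Along (2), $\frac{d}{dt}f=-\|\dot X\|_F^2$. The unique local solution is therefore bounded and exists for all $t\ge0$, and $\|\dot X\|_F^2$ is integrable on $[0,\infty)$.

*Step 2 (Convergence to a point).* Put $B=\mu I-C$, so that $\dot X=(B-\mu XX^T)X$. Let $R(t)$ be the invertible $p\times p$ solution of $\dot R=\mu X^TXR$ with $R(0)=I$. Then $Y=XR$ and $M=R^TR$ satisfy $\dot Y=BY$ and $\dot M=2\mu Y^TY$. Hence

$$Y=e^{tB}X_0,\qquad M=I+2\mu\int_0^tX_0^Te^{2sB}X_0\,ds,\qquad XX^T=YM^{-1}Y^T. \tag{4}$$

Call a finite real linear combination of functions $e^{\beta t}$, $\beta\in\mathbb R$, an *exponential sum*. By A3, $B$ has no zero eigenvalue, so the entries of $Y$ and $M$ are exponential sums. By Cramer's rule,

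$$\|\dot X\|_F^2=\operatorname{tr}\{(B-\mu XX^T)^2XX^T\}$$

is a quotient of exponential sums. Such a quotient either vanishes identically or is asymptotic to $ce^{\beta t}$ with $c\ne0$. In the second case, integrability forces $\beta<0$. Thus $\dot X$ decays exponentially, and $X$ converges exponentially to a critical point $X_\infty$.

*Step 3 (Identification of the limit).* If $m=0$, the only critical point is $X_*=0$, so assume $m\ge1$. Put $W=U_m^TX$ and $D=\mu\operatorname{diag}\{\gamma_1^2,\dots,\gamma_m^2\}$. By (4), $WR=e^{tD}W(0)$, so the rank of $W$ is constant. If it is less than $m$, then so is the rank of $U_m^TX_\infty$, and $X_\infty$ is not of the form $X_*V^T$.

Suppose the rank is $m$, and let $\Pi=W^T(WW^T)^{-1}W$, which is an orthogonal projection. Since $\dot W=DW-\mu WX^TX$,

$$\frac{d}{dt}\log\det(WW^T)=2\operatorname{tr}\{D\}-2\mu\operatorname{tr}\{X\Pi X^T\}\ \ge\ 2\mu\Big(\sum_{i\le m}\gamma_i^2-\|X\|_F^2\Big).$$

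The logarithm is bounded above, so $\|X_\infty\|_F^2\ge\sum_{i\le m}\gamma_i^2$. By Proposition 1, $\|X_\infty\|_F^2=\sum_{i\in J}\gamma_i^2$, where $J$ is a set of at most $p$ indices with $\gamma_i>0$. The positive $\gamma_i$ are strictly decreasing, so $J=\{1,\dots,m\}$. After signs and a permutation are absorbed into $V$, this gives $X_\infty=X_*V^T$, which is a minimum by Theorem 1. $\square$

## V. RELATION TO THE OJA FLOW

For a symmetric positive definite matrix $A$, Oja's subspace flow is

$$\dot Z=(I-ZZ^T)AZ. \tag{5}$$

The first part of the next proposition is [1, Theorem 1]. It is a direct substitution, and no simplification of it is claimed. Neither A2 nor A3 is needed.

*Proposition 2:* Let $\mu>0$. The change of variables $X=\mu^{-1/2}A^{1/2}Z$ turns (5) into (2) with $C=\mu I-A$. If a symmetric matrix $C$ has an eigenvalue that is at least $\mu$, then no invertible linear change of variables turns (2) into a flow (5) with $A$ positive definite.

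*Proof:* Since $Z^TAZ=\mu X^TX$, equation (5) reads $\dot Z=AZ-\mu ZX^TX$. Multiplying on the left by $\mu^{-1/2}A^{1/2}$ gives $\dot X=AX-\mu XX^TX$, which is (2).

For the second part, a linear equivalence would make the linearisations at the origin similar. These are $\xi\mapsto(\mu I-C)\xi$ and $\xi\mapsto A\xi$. The first has a nonpositive eigenvalue and the second does not. $\square$

## VI. CONCLUSION

In triangular coordinates, the cost function (1) splits into a function of the column lengths and two sums of squares. This gives the minimum value at once, and it shows how to lower the cost near any point that does not attain it. The theorem of Webers and Manton on local minima follows without differentiation. Under their assumptions, the conjectured convergence of the flow follows from its closed form and one determinant inequality.
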